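# A Conditional Test of Superiority and Non-inferiority on Multiple Endpoints with Finite-Sample Error Control under Unknown Covariance

Claude

*Autonomous unpublished manuscript*

**Abstract**

A clinical trial with several endpoints may have to establish non-inferiority on all of them and superiority on at least one. The sharpened critical values of Tamhane and Logan (2004) and Chen et al. (2023) for this problem depend on the unknown covariance matrix, and we show that substituting an estimate can inflate the Type I error rate. We give a conditional critical value that controls the error rate on the entire null hypothesis, for every covariance matrix, sample size and number of endpoints. The resulting test rejects whenever the corresponding Bonferroni test does. Where a multiplicity adjustment is needed, its error rate at the superiority boundary is exponentially close to $\alpha$. One form of the test has strictly larger limiting local power than the test of Chen et al., even if the latter is given the true covariance matrix. A second form loses only $O(n^{-1/2})$ in power relative to the Tamhane–Logan test with known covariance. No valid test that retains the marginal non-inferiority tests can improve this order.

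**Key words:** Superiority and non-inferiority; UI-IU test; rotation test; unknown covariance matrix; least favorable configuration.

## 1 Introduction

The benefit of a new treatment is seldom described by one outcome. An asthma trial, for example, may record lung function, symptoms and the use of rescue medication. A natural criterion of success is that the treatment improves at least one outcome and is not materially worse on any. Since such a conclusion can support regulatory approval, its error probability should be controlled at the actual sample size, whatever the variances and correlations of the outcomes.

Bloch et al. (2001) treat this problem with the bootstrap. Perlman and Wu (2004) combine marginal non-inferiority tests with a one-sided likelihood ratio test, and Röhmel et al. (2006) give a stepwise procedure for two endpoints. Tamhane and Logan (2004) combine the union-intersection (UI) and intersection-union (IU) principles. Their basic UI-IU test uses a Bonferroni critical value for superiority. They observe that this value can be lowered, because the non-inferiority requirement already removes part of the null rejection probability, and they estimate the lower value by the bootstrap. Logan and Tamhane (2008) add inferences on individual endpoints. Chen et al. (2023) use one critical value for all the marginal tests. Their main theorem gives a sufficient condition for error control in terms of the correlations and the standardized margins.

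These sharpened critical values depend on unknown parameters, and their justification does not cover estimation from the trial itself. Procedures that test superiority separately at level $\alpha$ avoid the difficulty but give up the sharpening. In this paper we obtain the sharpening together with a finite-sample guarantee. To our knowledge no earlier test for this problem does both. We also determine the order of the power that must be lost through not knowing the covariance matrix.

We condition on the total sums of products matrix. This device is used by Läuter (1996) and Wang and McDermott (1998), and it underlies the rotation tests of Langsrud (2005). It gives exactness at a single null mean vector. The difficulty is the rest of the null hypothesis, since the conditional critical value moves with the observed means. Glimm and Läuter (2010) address that issue for other statistics. For sign-change tests, Koning and Bekker (2019) identify a pointwise inequality that would suffice, and leave it unproved for studentized statistics in finite samples. Our main step is to prove the corresponding inequality for rotations, simultaneously for all endpoints and margins, outside one very small spherical cap.

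Section 2 sets up the problem. Section 3 presents the test and the main theorem, and Section 4 treats superiority on several endpoints. Section 5 compares powers, Section 6 gives examples, and Section 7 discusses limitations. Most proofs are in the Appendix.

## 2 Preliminaries and Notations

Two independent samples of sizes $n_1,n_2$ are drawn from $m$-variate normal distributions, $m\ge2$. The mean difference is $\theta$. The common covariance matrix $\Sigma$ is positive definite and unknown, with variances $\sigma_k^2$ and correlation matrix $R$. Given superiority margins $\epsilon_k\ge0$ and non-inferiority margins $\eta_k\ge0$, the null hypothesis is

$$H_0:\quad \theta_k\le\epsilon_k\text{ for all }k,\quad\text{or}\quad\theta_k\le-\eta_k\text{ for some }k.$$

Put $n=n_1+n_2$, $d=n-2\ge1$, $a=(1/n_1+1/n_2)^{1/2}$ and

$$D_k=\frac{\bar X_{1\cdot k}-\bar X_{2\cdot k}-\epsilon_k}{a},\qquad \delta_k=\frac{\theta_k-\epsilon_k}{a},\qquad b_k=\frac{\epsilon_k+\eta_k}{a},\qquad c_k=\frac{b_k}{\sigma_k}.$$

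Then $D\sim N_m(\delta,\Sigma)$, independently of the pooled covariance estimate $\hat\Sigma$. The marginal statistics are $T_k^S=D_k/\hat\sigma_k$ and $T_k^{NI}=(D_k+b_k)/\hat\sigma_k$.

Let $\bar F$ be the upper tail function of Student's distribution with $d$ degrees of freedom, and let $t_\alpha=\bar F^{-1}(\alpha)$. We write $\Phi$, $\varphi$ and $z_\alpha$ for the standard normal distribution function, density and upper $\alpha$ point. Fix $0<\alpha<1/2$ and put $\tau=t_{\alpha/m}$. We consider the rejection regions

$$E(t)=\Big\{\min_kT_k^{NI}>\ell(t),\ \ \max_kT_k^S>t\Big\},\qquad t\ge0,\tag{1}$$

in two forms:

- the *common-threshold form* $\ell(t)=\max(t,t_\alpha)$, which for $t\ge t_\alpha$ is that of Chen et al.;
- the *fixed-threshold form* $\ell(t)=t_\alpha$, which is that of Tamhane and Logan.

Results apply to both forms unless one is named. The regions decrease in $t$ and lie inside $E^{NI}=\{\min_kT_k^{NI}>t_\alpha\}$. We call $E(\tau)$ the Bonferroni test.

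Theorem 1 of Chen et al. (2023), with the indices as in its proof, requires $\max\{\gamma_1(t),\gamma_2(t)\}\le\alpha$, where

$$\gamma_1(t)=\sum_kP\{T_k>t,\ T_i>t-c_i\text{ for }i\ne k\},\qquad \gamma_2(t)=\max_k\bar F(t+c_k)+(m-1)\bar F(t).\tag{2}$$

Here $T$ is multivariate $t$ with correlation matrix $R$. We take $d$ degrees of freedom, as in their examples. Let $t^C$ be the smallest $t$ that satisfies their condition.

For known $\Sigma$, the least favorable configurations of Tamhane and Logan give the exact size. Write $\gamma_\Sigma(t)=P_{\theta=\epsilon,\Sigma}\{E(t)\}$.

**Lemma 1.** *For fixed $\Sigma$ and $t\ge 0$, $\ \sup_{\theta\in H_0}P_{\theta,\Sigma}\{E(t)\}=\max\{\bar F(\ell(t)),\gamma_\Sigma(t)\}$.*

The function $\gamma_\Sigma$ is continuous, and $\gamma_\Sigma(\tau)\le\alpha$. The largest region (1) with level $\alpha$ at $\Sigma$ is therefore $E(t_\Sigma)$, where

$$t_\Sigma=\min\{t\in[0,\tau]:\gamma_\Sigma(t)\le\alpha\}.$$

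We call $E(t_\Sigma)$ the *oracle test*. In practice $\Sigma$ is estimated, and this can destroy error control even when the conservative bounds (2) are used.

**Proposition 1.** *Let $m=2$ and $b_1,b_2>0$. Compute $t^C$ from the sample correlation and $\hat c_k=b_k/\hat\sigma_k$. For every $d\ge1$ there is a positive definite $\Sigma$ at which the resulting test has Type I error probability greater than $\alpha$.*

Both statements are proved in Appendix A.1. The excess exhibited there is small, but it rules out a finite-sample guarantee for direct substitution.

## 3 A Conditional Approach

### 3.1 Type I error probability

Let $Y$ be the $(d+1)\times m$ matrix whose first row is $D^\top$ and whose other rows are orthonormal within-group contrasts of the observations. With $e=(1,0,\dots,0)^\top$,

$$Y=Z+e\delta^\top,\qquad W:=Y^\top Y=d\hat\Sigma+DD^\top,$$

where $Z$ has independent $N_m(0,\Sigma)$ rows. The columns are denoted by $Y_k$ and $Z_k$. For $y\in\mathbb R^{d+1}$ and a unit vector $v$, define

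$$g_t(y,v)=\langle y,v\rangle-\frac{t}{\sqrt d}\,\|y-\langle y,v\rangle v\|.$$

Thus $g_t(Y_k,e)=D_k-t\hat\sigma_k$. Let $\mathcal E(t)$ be the set of pairs $(Y,v)$ such that

$$g_{\ell(t)}(Y_k,v)+b_k>0\ \text{ for all }k,\qquad g_t(Y_k,v)>0\ \text{ for some }k.\tag{3}$$

Then $E(t)=\{(Y,e)\in\mathcal E(t)\}$. Condition (3) is unchanged when the same orthogonal matrix is applied to $Y$ and $v$.

Let $V$ be uniform on the unit sphere of $\mathbb R^{d+1}$ and independent of the data. Put

$$\hat\gamma(t)=P_V\{(Y,V)\in\mathcal E(t)\},\qquad \kappa=\bar F\Big(\frac{d-\tau^2}{2\tau}\Big).$$

The function $\hat\gamma$ involves no unknown parameter and depends on the data only through $W$. The proposed test rejects $H_0$ on $E(\hat t)$, where

$$\hat t=\min\Big(\{t\in[0,\tau]:\hat\gamma(t)\le\alpha-\kappa\}\cup\{\tau\}\Big).\tag{4}$$

The next lemma explains the correction $\kappa$.

**Lemma 2.** *Let $\bar t\ge\tau$, and let $v$ be a unit vector whose angle with $e$ is at least $2\arctan(\bar t/\sqrt d)$. For every matrix $Z$, every $\delta\le0$ and every $t\in[0,\bar t]$,*

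$$(Z+v\delta^\top,v)\in\mathcal E(t)\quad\Longrightarrow\quad(Z+e\delta^\top,v)\in\mathcal E(t).$$

*For $\bar t=\tau$, the probability that $V$ violates the angle condition is $\kappa$. If $\tau^2\le d$, then*

$$\kappa\le\frac12\Big(\frac{2\tau\sqrt d}{d+\tau^2}\Big)^d.\tag{5}$$

The proof is in Appendix A.2. For fixed $m$ and $\alpha$, (5) shows that $\kappa$ tends to zero faster than any exponential in $d$.

Put $K=\sqrt{2\log m}+2$. For $G\sim N_m(0,R)$, let

$$\Gamma=P\Big\{\min_k(G_k+c_k)>t_\alpha,\ \max_kG_k>0\Big\}.$$

This is the normal approximation to $\gamma_\Sigma(0)$. Hence $\Gamma>\alpha$ describes the case in which a positive critical value for superiority is needed.

**Theorem 1.** *Let $m\ge2$, $d\ge1$ and the margins be arbitrary.*

*(a) For every $\theta\in H_0$ and every $\Sigma$,*

$$P_{\theta,\Sigma}\{E(\hat t)\}\le\alpha.$$

*(b) The region $E(\hat t)$ contains $E(\tau)$. If $\kappa<\alpha(1-1/m)$, its probability is strictly larger at every $(\theta,\Sigma)$.*

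*(c) At $\theta=\epsilon$, for every $\Sigma$ and almost surely,*

$$\min\{\alpha-\kappa,\hat\gamma(0)\}\le P\{E(\hat t)\mid W\}\le\alpha.$$

*If $\Gamma\ge\alpha+\zeta$ for some $\zeta>0$, then*

$$0\le\alpha-P_{\epsilon,\Sigma}\{E(\hat t)\}\le\kappa+\alpha\exp\Big(-\frac{d\zeta^2}{2}\Big)+m\exp\Big(-\frac{d\zeta^2}{8K^2t_\alpha^2}\Big).\tag{6}$$

The proof is in Appendix A.3. Part (a) accounts for the separate variance estimates, the randomness of the standardized margins and the dependence of $\hat t$ on the data. It does not require $m\le d$. Under the condition of (6), no level $\alpha$ test can exceed our rejection probability at $\theta=\epsilon$ by more than an exponentially small amount.

### 3.2 Critical value $\hat t$

No optimization over nuisance parameters is needed. To evaluate $\hat\gamma(t)$, put

$$D^*=Y^\top V,\qquad \sigma_k^{*2}=(W_{kk}-D_k^{*2})/d,$$

and find the probability of (1) with $(D^*,\sigma^*)$ in place of $(D,\hat\sigma)$. If $m\le d+1$, then $D^*$ has the same distribution as $W^{1/2}(V_1,\dots,V_m)^\top$. The usual summary statistics therefore suffice, and the integral has dimension at most $m$. Since $\hat\gamma$ is continuous and nonincreasing, (4) can be solved by bisection.

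There is also a Monte Carlo version that is valid with finitely many draws and needs no subtraction of $\kappa$. Choose $\bar t\ge\tau$ in advance, for example $\bar t=t_{\alpha/(2m)}$, and set

$$\psi(Y,v)=\sup\{t\in[0,\bar t]:(Y,v)\in\mathcal E(t)\},\qquad\sup\emptyset=0.$$

Let $V^{(0)}=e$. Independently of the data, draw uniform directions $V^{(1)},\dots,V^{(B)}$, conditioned on all pairwise angles among the $B+1$ directions being at least $2\arctan(\bar t/\sqrt d)$. Any $B$ for which this event has positive probability is allowed.

**Proposition 2.** *The test that rejects when*

$$\#\{0\le j\le B:\psi(Y,V^{(j)})\ge\psi(Y,e)\}\le\alpha(B+1)$$

*has Type I error probability at most $\alpha$ for every $\theta\in H_0$ and every $\Sigma$.*

The proof, in Appendix A.4, combines Lemma 2 with the exchangeability argument for Monte Carlo tests (Besag and Clifford, 1989).

## 4 Type I error probability with $p$ superior endpoints

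For a nonempty set $I$ of endpoints, let $E_I$ be the rejection region of the proposed test applied to those endpoints alone, with $|I|$ in place of $m$. The proof of Theorem 1(a) also covers $|I|=1$. The partial conjunction principle (Benjamini and Heller, 2008) and the closure principle (Marcus et al., 1976) give the following extension. Logan and Tamhane (2008) use closure in the same setting.

**Theorem 2.** *The following statements hold for every $\Sigma$.*

*(a) Fix $1\le p\le m$. Declare non-inferiority on all endpoints and superiority on at least $p$ if $E^{NI}$ occurs and $E_I$ occurs for every $I$ with $|I|=m-p+1$. The probability of a false declaration is at most $\alpha$.*

*(b) If $E^{NI}$ occurs, declare non-inferiority on all endpoints, and declare superiority on each endpoint $k$ for which $E_I$ occurs for every $I\ni k$. The probability of at least one false declaration is at most $\alpha$.*

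*Proof.* If some $\theta_k\le-\eta_k$, then $P(E^{NI})\le\alpha$, which proves both statements. Otherwise let $J=\{k:\theta_k\le\epsilon_k\}$. A false declaration in (a) requires $|J|\ge m-p+1$. It then implies $E_I$ for a fixed $I\subset J$ of that size. A false declaration in (b) requires $J\ne\emptyset$ and implies $E_J$. Theorem 1(a) applies in each case. □

## 5 Power Comparisons

We first compare the proposed test with the oracle test. Put

$$r=\kappa+\frac1{2\sqrt{d+1}}+8\tau K\sqrt{\frac{2\{1+\log(2m)\}}{d}}.$$

For fixed $m$ and $\alpha$, $r=O(d^{-1/2})$. Let $Q=E(\hat t)\,\triangle\,E(t_\Sigma)$ be the event that the two tests disagree. Its probability bounds the absolute difference of their powers.

**Theorem 3.** *For every $\Sigma$ and all margins, the following hold.*

*(a) If $r<1$ and $\Delta^2=\delta^\top\Sigma^{-1}\delta$, then*

$$P_{\theta,\Sigma}(Q)\le\Phi\{\Phi^{-1}(r)+\Delta\}.$$

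*(b) For the fixed-threshold form, with $M=\max(2\tau,c_1,\dots,c_m)$,*

$$\sup_{\theta\in\mathbb R^m}P_{\theta,\Sigma}(Q)\le r\exp\Big\{\frac{mM^2}{2\lambda_{\min}(R)}\Big\}+m\exp(-d/2).$$

For fixed $m$ and $\alpha$ and bounded $\Delta$, the bound in (a) is $d^{-1/2+o(1)}$, uniformly in the correlations and margins. The conservativeness of (2), in contrast, persists in large samples.

**Corollary 1.** *Use the common-threshold form. Let $d\to\infty$ with $R$, the $c_k$ and the $\delta_k/\sigma_k$ fixed. Whether $t^C$ is computed from the true parameters or from their sample estimates,*

$$\liminf_{d\to\infty}\big[P\{E(\hat t)\}-P\{E(t^C)\}\big]>0.$$

Both results are proved in Appendix A.5. The order $d^{-1/2}$ cannot be improved, even by a test that uses a different superiority statistic.

**Theorem 4.** *Suppose all $b_k>0$. There are positive constants $A_0,M_0,d_0$, depending only on $m$ and $\alpha$, with the following property. Let $d\ge d_0$. Let $\phi$ be any test, possibly randomized, that has level $\alpha$ for every $\Sigma$ and rejects only on $E^{NI}$. Then there are a diagonal $\Sigma$ with $\max_kc_k\le M_0$ and group means with $\theta\notin H_0$ such that*

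$$P_{\theta,\Sigma}\{E(t_\Sigma)\}-\mathbb E_{\theta,\Sigma}\,\phi\ge A_0d^{-1/2}.$$

The proof is in Appendix A.6. It exploits the corner in the function $\min\{\alpha,\gamma_\Sigma(0)\}$, in the spirit of the results of Hirano and Porter (2012) on nondifferentiable functionals.

To combine the two bounds, fix $M_1\ge M_0$ and $0<\lambda_0\le1$. Consider the largest shortfall in power relative to the fixed-threshold oracle test, over all alternatives and all $\Sigma$ with $\max_k c_k\le M_1$ and $\lambda_{\min}(R)\ge\lambda_0$. Among the tests in Theorem 4, the smallest possible shortfall has exact order $d^{-1/2}$, and the proposed test attains that order.

## 6 Examples

### 6.1 Example 1

Chen et al. analyze two trials at $\alpha=0.025$. The first has $m=2$ and $d=651$, so $\tau<2.3$ and (5) gives $\kappa<10^{-480}$. The second, an asthma trial, has $m=4$ and $d=67$, so $\tau<2.6$ and $\kappa<10^{-16}$. In both trials the correction that secures validity on all of $H_0$ is numerically negligible.

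The correction matters in very small trials. With $m=2$ and $\alpha=0.025$, $\kappa$ is about $0.004$ at $d=20$. At $d=10$ it exceeds $\alpha$, and (4) returns the Bonferroni value.

### 6.2 Example 2

Take three independent endpoints with $c_k=1$ and $\alpha=0.05$, and let $d\to\infty$. The binding condition in (2) is $2\Phi(-t)+\Phi(-t-1)\le0.05$, which gives $t^C\approx1.973$. However, $\gamma_\Sigma(0)$ tends to approximately $\Phi(-0.645)^3<0.05$, so eventually $t_\Sigma=0$.

At $(\delta_k/\sigma_k)=(2.5,1.5,1.5)$, the limiting power of the test of Chen et al. is approximately

$$\Phi(1.527)\Phi(0.527)^2-\{\Phi(1.527)-\Phi(0.527)\}\{\Phi(0.527)-\Phi(-0.473)\}^2\approx0.43.$$

By Theorem 3, the limiting power of the proposed test is approximately $\Phi(1.855)\Phi(0.855)^2\approx0.63$. This is also the limit for the sharpened Tamhane–Logan test with known $\Sigma$. The proposed test reaches it without knowing $\Sigma$ and keeps level $\alpha$ at every sample size.

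## 7 Discussions and Conclusions

Both the correlations and the non-inferiority requirement can be used to lower the critical value of the UI-IU test without giving up finite-sample validity. The geometric reason is that a one-sided $t$-test rejects on a convex cone. Consequently, calibrating at $\theta=\epsilon$ is conservative in all directions outside one cap, and the same cap serves for every endpoint and every $\theta\le\epsilon$.

The results have limits. They use the normal model with a common covariance matrix. Since $\hat t$ depends on the observed means, we do not claim that the rejection region is monotone in them. The strict gain over the test of Chen et al. is a limiting statement; by Proposition 1, no valid test can contain the estimated version of that test in general. The constants in Theorem 3 establish rates and are not numerically sharp. Finally, we claim no uniform power ordering against tests of a different shape, such as that of Perlman and Wu, and we report no simulations.

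## A Appendix

Write $G_k=D_k/\sigma_k$ and $U_k=\hat\sigma_k/\sigma_k$. The vectors $G$ and $U$ are independent. The Chernoff bound for the chi-squared distribution gives, for $u>0$,

$$P(U_k>1+u)\le\exp(-du^2/2),\qquad P(U_k<1-u)\le\exp(-du^2/2).\tag{7}$$

We also use Nazarov's inequality (Chernozhukov et al., 2017, Theorem 1). If $G$ is a centered normal $m$-vector with unit variances and $w\in\mathbb R^m$, then $\max_k(G_k+w_k)$ falls in any interval of length $x$ with probability at most $Kx$. By symmetry the same holds for the minimum.

### A.1 Proofs of Lemma 1 and Proposition 1

*Proof of Lemma 1.* For fixed $Z$, increasing $\theta_k$ increases $D_k$ and leaves $\hat\Sigma$ unchanged. So $P\{E(t)\}$ is nondecreasing in each $\theta_k$, and its maximum over $\theta\le\epsilon$ is $\gamma_\Sigma(t)$. If $\theta_k\le-\eta_k$, the probability is at most $P\{T_k^{NI}>\ell(t)\}\le\bar F(\ell(t))$. This bound is approached when $\theta_k=-\eta_k$ and the other components tend to infinity. □

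*Proof of Proposition 1.* Here $\tau=t_{\alpha/2}$, and always $t^C\le\tau$. Take $\theta=\epsilon$ and $\sigma_k=b_k/c$, with $c$ large. Define $t'\in(t_\alpha,\tau)$ by $\bar F(t')=\{\alpha+\bar F(c)\}/2$. Let

$$\mathcal O=E(\tau)\cup\big[E(t')\cap\{\gamma_1(t')<\alpha,\ \gamma_2(t')<\alpha\}\big],$$

where $\gamma_1,\gamma_2$ use the estimated parameters. The test rejects on $\mathcal O$. Moreover, $\mathcal O$ is an open subset of the space $\mathbb R^2\times(0,\infty)^2\times[-1,1]$ of values of $(D,\hat\sigma,\hat\rho)$.

First let the true correlation be $\rho=-1$. Then $G_2=-G_1$, $U_2=U_1$, $\hat\rho=-1$ and $\hat c_1=\hat c_2=\hat c=c/U_1$. Hence

$$\gamma_1(t')=2\{\bar F(t')-\bar F(\hat c-t')\}_+,\qquad\gamma_2(t')=\bar F(t'+\hat c)+\bar F(t').$$

On $\{1<U_1<2\}$ these are at most $\{\alpha-\bar F(c)\}_+$ and $\bar F(c/2)+\{\alpha+\bar F(c)\}/2$, respectively. Both are below $\alpha$ for large $c$. If also $c>4\tau$, then $\mathcal O\setminus E(\tau)$ contains the event

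$$\{1<U_1<2,\ \ t'<|G_1|/U_1\le\tau\}.$$

This event has probability at least $C(\tau-t')$, where $C=2\varphi(2\tau)P(1<U_1<2)$. Student's density is less than one, so $\tau-t'\ge\bar F(c)/2$. Also $E(\tau)=\{\tau U_1<|G_1|<c-\tau U_1\}$. Therefore

$$P(\mathcal O)\ge\alpha-P(|G_1|+\tau U_1\ge c)+C\bar F(c)/2.$$

As $c\to\infty$, the negative term decays at a Gaussian rate, whereas $\bar F(c)$ has order $c^{-d}$. Fix $c$ so large that $P(\mathcal O)>\alpha$.

As $\rho\downarrow-1$, the law of $(D,\hat\sigma,\hat\rho)$ converges weakly to the one just used. Since $\mathcal O$ is open, $P(\mathcal O)>\alpha$ also holds for some $\rho>-1$. □

### A.2 Proof of Lemma 2

Let $\omega$ be the angle between $v$ and $e$, and let $0\le s\le\bar t$. The angle condition gives

$$g_s(v-e,v)=1-\cos\omega-\frac{s}{\sqrt d}\sin\omega=2\sin\frac\omega2\Big(\sin\frac\omega2-\frac s{\sqrt d}\cos\frac\omega2\Big)\ge0.$$

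The function $g_s(\cdot,v)$ is positively homogeneous, and it is superadditive by the triangle inequality. Since $\delta_k\le0$,

$$Z_k+\delta_ke=(Z_k+\delta_kv)+|\delta_k|(v-e).$$

It follows that $g_s(Z_k+\delta_ke,v)\ge g_s(Z_k+\delta_kv,v)$. Taking $s=t$ and $s=\ell(t)$ in (3) proves the implication.

If $\omega$ is the angle between $V$ and a fixed nonzero vector, then $\sqrt d\cot\omega$ has Student's distribution with $d$ degrees of freedom. With $\beta=\arctan(\tau/\sqrt d)$, this gives

$$P(\omega<2\beta)=\bar F(\sqrt d\cot2\beta)=\bar F\{(d-\tau^2)/(2\tau)\}=\kappa.$$

Suppose $\tau^2\le d$, so that $2\beta\le\pi/2$, and put $x=\sin^22\beta$. Since $\sin^2\omega$ has the Beta$(d/2,1/2)$ distribution,

$$2\kappa=\frac{x^{d/2}}{\mathrm B(d/2,1/2)}\int_0^1w^{d/2-1}(1-xw)^{-1/2}\,dw\le x^{d/2}.$$

Finally, $\sin2\beta=2\tau\sqrt d/(d+\tau^2)$, which gives (5). □

### A.3 Proof of Theorem 1

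Two preliminary facts are needed. Fix $y\ne0$. First, $P_V\{g_t(y,V)>0\}=\bar F(t)$, by the representation used in A.2. Second, for any real $w$, the equation $g_t(y,V)+w=0$ has probability zero, because squaring it confines $\langle y,V\rangle$ to at most two values. By dominated convergence, $\hat\gamma(t)$ is continuous in $(t,Y)$ when all columns of $Y$ are nonzero. This holds almost surely, so (4) is well defined.

*Part (a).* If some $\theta_k\le-\eta_k$, then $P\{E(\hat t)\}\le P(T_k^{NI}>t_\alpha)\le\alpha$.

It remains to treat $\delta\le0$. For the true $\delta$, define the unobservable function

$$H_Z(t)=P_V\{(Z+V\delta^\top,V)\in\mathcal E(t)\}.$$

We have $g_s(Z_k+\delta_kV,V)=g_s(Z_k,V)+\delta_k$. The preliminary facts show that $H_Z$ is continuous and that $H_Z(\tau)\le m\bar F(\tau)=\alpha$. Thus

$$q(Z)=\min\{t\in[0,\tau]:H_Z(t)\le\alpha\}$$

is well defined. It satisfies $q(OZ)=q(Z)$ for every orthogonal matrix $O$.

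By Lemma 2,

$$H_Z(t)\le\hat\gamma(t)+\kappa\qquad\text{for all }t\in[0,\tau].$$

If $\hat t<\tau$, this gives $H_Z(\hat t)\le\alpha$. If $\hat t=\tau$, the same inequality has already been shown. Hence $\hat t\ge q(Z)$, and

$$E(\hat t)\subset\{(Z+e\delta^\top,e)\in\mathcal E(q(Z))\}.\tag{8}$$

For a unit vector $v$, choose an orthogonal $O$ with $Oe=v$. The event on the right of (8) equals $\{(OZ+v\delta^\top,v)\in\mathcal E(q(OZ))\}$. Since $OZ$ has the law of $Z$, its probability is $P\{(Z+v\delta^\top,v)\in\mathcal E(q(Z))\}$. Averaging over $v$ yields

$$P\{E(\hat t)\}\le\mathbb E\,H_Z(q(Z))\le\alpha.$$

*Part (b).* The inclusion follows from $\hat t\le\tau$. If $\alpha/m<\alpha-\kappa$, choose $t_0\in(t_\alpha,\tau)$ with $\bar F(t_0)<\alpha-\kappa$. Take a matrix $Y$ with identical columns whose common superiority statistic lies in $(t_0,\tau)$. At this matrix $\hat\gamma(t_0)\le\bar F(t_0)$.

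On an open neighborhood of this matrix we therefore have $\hat t\le t_0$ and $t_0<T_k^S<\tau$ for all $k$. Since $T_k^{NI}\ge T_k^S$ and $\ell(t_0)\le t_0$, the neighborhood lies in $E(\hat t)\setminus E(\tau)$. It has positive probability because $Y$ has a positive density.

*Part (c).* Let $\delta=0$. The rotation argument in (a), with an arbitrary bounded function of $W$ as an additional factor, shows that

$$P\{E(t)\mid W\}=\hat\gamma(t)\tag{9}$$

whenever $t\in[0,\tau]$ is a function of $W$. Since $\hat\gamma(\tau)\le\alpha$, definition (4) and continuity give

$$\hat\gamma(\hat t)\le\alpha,\qquad\text{and}\qquad\hat\gamma(\hat t)\ge\alpha-\kappa\ \text{ if }\hat t>0.\tag{10}$$

This proves the conditional bounds. It also gives

$$\alpha-P\{E(\hat t)\}\le\kappa+\mathbb E\{\alpha-\hat\gamma(0)\}_+.$$

For $A\subset\mathbb R^m$, let $\bar I_A$ be the proportion of the $d+1$ standardized rows $(Z_{ik}/\sigma_k)_k$ that lie in $A$. The rows are exchangeable given $W$, so

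$$P(G\in A\mid W)=\mathbb E(\bar I_A\mid W).\tag{11}$$

Take $u=\zeta/(2Kt_\alpha)$ and

$$A=\{x:\min_k(x_k+c_k)>t_\alpha(1+u),\ \max_kx_k>0\}.$$

Nazarov's inequality gives $P(G\in A)\ge\Gamma-Kt_\alpha u\ge\alpha+\zeta/2$. If $G\in A$ and $\max_kU_k\le1+u$, then $E(0)$ occurs. By (9), (11) and Jensen's inequality,

$$\mathbb E\{\alpha-\hat\gamma(0)\}_+\le\mathbb E(\alpha-\bar I_A)_++P(\max_kU_k>1+u).$$

Hoeffding's inequality bounds the first term by $\alpha\exp(-d\zeta^2/2)$. By (7), the second is at most $m\exp(-du^2/2)$. This proves (6). □

### A.4 Proof of Proposition 2

Rejection requires $\psi(Y,e)>0$, and hence $E^{NI}$. This settles the case in which some $\theta_k\le-\eta_k$.

For $\delta\le0$, put $\psi_j=\psi(Z+V^{(j)}\delta^\top,V^{(j)})$. Then $\psi_0=\psi(Y,e)$, and Lemma 2 gives $\psi_j\le\psi(Y,V^{(j)})$ for $j\ge1$. Rejection therefore implies

$$\#\{j:\psi_j\ge\psi_0\}\le\alpha(B+1).\tag{12}$$

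Apply an independent, uniformly distributed orthogonal matrix $O$ to $Z$ and to all the directions. This leaves every $\psi_j$ unchanged. The matrix $OZ$ is independent of $(OV^{(0)},\dots,OV^{(B)})$. These directions have the law of independent uniform directions conditioned on a symmetric event, so they are exchangeable. Hence $\psi_0,\dots,\psi_B$ are exchangeable. At most $\alpha(B+1)$ indices can satisfy (12) in the role of index $0$, so (12) has probability at most $\alpha$. □

### A.5 Proofs of Theorem 3 and Corollary 1

*Proof of Theorem 3.* First let $\delta=0$. Fix $t\in[0,\tau]$ and put

$$A=\{x:\min_k(x_k+c_k)>\ell(t),\ \max_kx_k>t\},\qquad L=\max_k|U_k-1|.$$

The events $E(t)$ and $\{G\in A\}$ can differ only if $\min_k(G_k+c_k)$ is within $\tau L$ of $\ell(t)$, or $\max_kG_k$ is within $\tau L$ of $t$. By independence and Nazarov's inequality, their symmetric difference has probability at most $4\tau K\,\mathbb EL$. By (7),

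$$\mathbb EL^2\le\int_0^\infty\min\{1,2m\exp(-d\,x/2)\}\,dx=\frac{2\{1+\log(2m)\}}d.$$

By (11), $\mathbb E|P(G\in A\mid W)-P(G\in A)|\le(\operatorname{Var}\bar I_A)^{1/2}\le1/(2\sqrt{d+1})$. The triangle inequality and (9) now give

$$\mathbb E|\hat\gamma(t)-\gamma_\Sigma(t)|\le r-\kappa.\tag{13}$$

The regions are nested, so $P(Q\mid W)=|\hat\gamma(\hat t)-\hat\gamma(t_\Sigma)|$. We bound this quantity using (10).

- If $\hat t>t_\Sigma$, then $\hat\gamma(\hat t)\ge\alpha-\kappa\ge\gamma_\Sigma(t_\Sigma)-\kappa$.
- If $\hat t<t_\Sigma$, then $t_\Sigma>0$, so $\gamma_\Sigma(t_\Sigma)=\alpha\ge\hat\gamma(\hat t)$.

Since $\hat\gamma$ is nonincreasing, in either case

$$P(Q\mid W)\le|\hat\gamma(t_\Sigma)-\gamma_\Sigma(t_\Sigma)|+\kappa.$$

By (13), $P_{\epsilon,\Sigma}(Q)\le r$.

For general $\delta$, the likelihood ratio of $Y$ with respect to $\delta=0$ is

$$\Lambda=\exp(\delta^\top\Sigma^{-1}D-\Delta^2/2).$$

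By the Neyman–Pearson lemma, an event of probability at most $r$ under $\delta=0$ has probability at most $\Phi\{\Phi^{-1}(r)+\Delta\}$ under $\delta$. This proves (a).

In the fixed-threshold form, $Q\subset E^{NI}\cap\{\max_kT_k^S\le\tau\}$. On $Q\cap\{\max_kU_k\le2\}$ we therefore have $-c_k<G_k\le2\tau$ for all $k$. On this event, for every $\delta$,

$$\Lambda\le\exp(G^\top R^{-1}G/2)\le\exp\{mM^2/(2\lambda_{\min}(R))\}.$$

Also $P(\max_kU_k>2)\le m\exp(-d/2)$ by (7). This proves (b). □

*Proof of Corollary 1.* At each $t$, the functions (2) converge to their normal versions $\gamma_1^\infty(t)$ and $\gamma_2^\infty(t)$. The convergence is in probability when estimates are used. Both limits are continuous and strictly decreasing. Hence $t^C$ converges in probability to the unique solution $t_\infty$ of $\max(\gamma_1^\infty,\gamma_2^\infty)=\alpha$. Since $\gamma_2^\infty(z_\alpha)>\alpha$, we have $z_\alpha<t_\infty\le z_{\alpha/m}$.

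Put $\Psi=\min\{\min_k(G_k+c_k),\max_kG_k\}$. Under $\delta=0$, the event $\{\Psi>t\}$ is the union of the events summed in $\gamma_1^\infty(t)$. They all contain $\{\min_kG_k>t\}$, which has positive probability. Thus

$$P_{\delta=0}(\Psi>t_\infty)<\gamma_1^\infty(t_\infty)\le\alpha.$$

Choose $t'\in(z_\alpha,t_\infty)$ with $P_{\delta=0}(\Psi>t')<\alpha$. For large $d$ we have $\gamma_\Sigma(t')<\alpha$, and so $t_\Sigma\le t'$. By Theorem 3(a), the lower limit in the corollary is at least $P_\delta(t'<\Psi\le t_\infty)$. This is positive because $G$ has a positive density. □

### A.6 Proof of Theorem 4

Throughout, take $\theta=\epsilon$ and a zero control mean. Let

$$\pi(c)=\mathbb E\,\Phi(c-t_\alpha U_1).$$

For diagonal $\Sigma$, $P(E^{NI})=\prod_k\pi(c_k)$. The function $\pi$ increases from $\alpha$ to $1$ on $[0,\infty)$. As $d\to\infty$, $\pi(c)$ and $\pi'(c)$ converge uniformly to $\Phi(c-z_\alpha)$ and $\varphi(c-z_\alpha)$.

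Choose $c_*>0$ with $\pi(z_\alpha/2)\pi(c_*)^{m-1}=\alpha$. It stays bounded as $d\to\infty$, since $\alpha/\Phi(-z_\alpha/2)<1$. Put $\xi=n^{-1/2}$. For $j=0,1,2$, let $\Sigma_j$ be the diagonal matrix for which

$$c_1=\tfrac12z_\alpha\sqrt{1+j\xi},\qquad c_2=\dots=c_m=c_*.$$

Write $P_j$ and $\mathbb E_j$ for probability and expectation under $\Sigma_j$, and put $p_j=P_j(E^{NI})$. By the mean value theorem there are $A_1,A_2>0$, depending only on $m$ and $\alpha$, such that for large $d$

$$p_0=\alpha,\qquad p_1\ge\alpha+A_1\xi,\qquad\alpha\le p_2\le\alpha+A_2\xi.$$

Let $f_j$ be the density of all $n$ observations under $\Sigma_j$. Only the precision of the first endpoint depends on $j$, and it is proportional to $1+j\xi$. The exponential factors therefore cancel in the ratio

$$\frac{f_1^2}{f_0f_2}=\Big\{\frac{(1+\xi)^2}{1+2\xi}\Big\}^{n/2}\le\exp(1/2)<2.$$

The function $h=\mathbf 1_{E^{NI}}-\phi$ is nonnegative. The Cauchy–Schwarz inequality gives

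$$(\mathbb E_1h)^2\le2\,\mathbb E_0h\;\mathbb E_2h.$$

Let $w=\max_{j=0,2}(\alpha-\mathbb E_j\phi)$. Since $\phi$ has level $\alpha$, we have $w\ge0$ and $\mathbb E_1h\ge A_1\xi$. Also $\mathbb E_0h\le w$ and $\mathbb E_2h\le A_2\xi+w$. Hence

$$A_1^2\xi^2\le2w(A_2\xi+w).$$

This forces $w\ge A_3\xi$ for some $A_3>0$ depending only on $m$ and $\alpha$.

It remains to bound the rejection probability of the oracle test, which at $\theta=\epsilon$ equals $\min\{\alpha,\gamma_{\Sigma_j}(0)\}$. On $E^{NI}\setminus E(0)$ we have $D_1\le0$, and hence $U_1<c_1/t_\alpha\le3/4$ for large $d$. By (7),

$$\gamma_{\Sigma_j}(0)\ge p_j-\exp(-d/32)\ge\alpha-\exp(-d/32).$$

For $j=0$ or $j=2$, the rejection probability of the oracle test thus exceeds $\mathbb E_j\phi$ by at least $A_3\xi-\exp(-d/32)$. For large $d$ this is greater than $A_3d^{-1/2}/2$.

Both rejection probabilities are continuous in the means. The inequality therefore persists at $\theta=\epsilon+x(1,\dots,1)^\top$ for sufficiently small $x>0$, and such a point lies outside $H_0$. Taking $A_0=A_3/2$ completes the proof. □
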